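\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{WaveHoltz: Convergence for Non-Resonant Dirichlet and Neumann Problems
via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Appel\"o, Garcia and Runborg that the
WaveHoltz iteration converges in $H^1$ for non-resonant Dirichlet and Neumann
problems in bounded domains. The square of the filter transfer function is a sum
of three squares, which Bessel's inequality controls at all frequencies at once.
If $\delta$ is the relative distance to resonance, the convergence rate is at
most $(1+3\delta^2)^{-1/2}$, and its sharp expansion for small $\delta$ follows.
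The same argument proves the convergence theorem for the leap frog
discretization under the original time step restrictions.
\end{abstract}

\section{Introduction}
Waves driven at a single frequency $\omega$ occur throughout acoustics, optics
and seismology. In the scalar case their amplitude satisfies the Helmholtz
equation
\begin{equation}\label{eq:helm}
  \nabla\cdot(c^2(x)\nabla u)+\omega^2u=f(x),
\end{equation}
whose indefiniteness defeats many classical iterative solvers, see Ernst and
Gander, \cite{EG}. One remedy is to compute a time-periodic solution of the wave
equation instead. This is done in the controllability method of Bristeau,
Glowinski and P\'eriaux, \cite{BGP}, and in the WaveHoltz iteration of Appel\"o,
Garcia and Runborg, \cite{AGR}, where a weighted time average of one wave solve
provides the initial data for the next.

The main theorem of \cite{AGR} concerns Dirichlet or Neumann conditions in a
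bounded domain. It says that the iteration converges in $H^1$ with rate
$1-O(\delta^2)$, where $\delta>0$ is the relative distance from $\omega$ to the
nearest resonance. An iteration multiplies each eigenmode of the error by a
value of a transfer function $\beta$, and the difficulty is to keep $|\beta|$
quantitatively below one. In \cite{AGR} the frequency axis is cut into three
ranges for this purpose. Two are treated with cubic majorants of the sine and
inequalities for rational functions, and the third with a decay estimate. For
the discrete iteration, bounds on the quadrature error and on the shift of the
eigenfrequencies are added, followed by another division into cases.

The later analyses known to us either quote these estimates or follow their
pattern. Garcia, Appel\"o and Runborg, \cite{GAR}, treat non-zero initial
velocity by bounding a complex transfer function range by range. Rotem, Runborg
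and Appel\"o, \cite{RRA}, cover stable semi-discretizations by extending the
earlier bounds to a half plane with the maximum principle. Runborg and Backman,
\cite{RB}, use the piecewise bound of \cite{AGR} to prove convergence in
$\mathbb R^d$. The papers on elastic waves, \cite{El}, overset grids,
\cite{ABHS}, and multiscale media, \cite{HMM}, refer to \cite{AGR} for the
continuous theorem.

Here we replace the piecewise estimates by the single inequality
\[
  \beta(\lambda)^2\left(1+3\Big(\frac{\lambda-\omega}{\omega}\Big)^2\right)\le1,
  \qquad\lambda\ge0.
\]
The function $\beta$ is a sum of three terms, and \emph{the cross terms cancel
when it is squared}. The remaining squares are multiples of the squared moduli
of three Fourier coefficients of $e^{i\lambda t}$, so Bessel's inequality
applies. No ranges are distinguished and no polynomial bounds for the sine are
needed. The inequality gives the full theorem, including the explicit and the
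asymptotic rates derived in \cite{AGR}. Since Bessel's inequality also holds for
finite sums, the discrete filter can be estimated directly, without reference to
a quadrature error.

Section 2 contains the analysis of the continuous and the discrete iteration,
and Section 3 a summary. The calculation for the discrete filter is placed in
the appendix.

We stress that the reduction to $\beta$ by eigenfunction expansion, the closed
forms of $\beta$ and of the trapezoidal sums, and the expansion of $\beta$ at
its peak all come from \cite{AGR}. They are rederived below. Our use of Bessel's
inequality amounts to keeping three terms of the classical identity
$\sum_{k\in\mathbb Z}(r-k)^{-2}=\pi^2/\sin^2(\pi r)$. What we have not seen
elsewhere is the sum of squares formula and the estimates obtained from it.

\section{WaveHoltz: Convergence from a Sum of Squares}
Let $\Omega$ be a bounded smooth domain, $\omega>0$, $f\in L^2(\Omega)$, and
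$c\in L^\infty(\Omega)$ with $0<c_{\min}\le c\le c_{\max}$ a.e. We pose
\eqref{eq:helm} weakly in $V=H_0^1(\Omega)$ for homogeneous Dirichlet
conditions, or in $V=H^1(\Omega)$ for homogeneous Neumann conditions. For
$v\in V$, let $w$ be the finite energy solution of
\begin{equation}\label{eq:wave}
  w_{tt}=\nabla\cdot(c^2\nabla w)-f\cos(\omega t),\qquad
  w(0,\cdot)=v,\quad w_t(0,\cdot)=0,
\end{equation}
with the same boundary condition. With $T=2\pi/\omega$, the WaveHoltz iteration
reads
\begin{equation}\label{eq:iter}
  \boxed{\;v^{n+1}=\Pi v^n,\qquad
  \Pi v=\frac2T\int_0^T\Big(\cos(\omega t)-\frac14\Big)w(t,\cdot)\,dt.\;}
\end{equation}
The usual starting value is $v^0=0$, but any $v^0\in V$ will do.

\subsection{The Continuous Iteration in the Energy Conserving Case}
The operator $-\nabla\cdot(c^2\nabla)$ is self-adjoint and non-negative with
compact resolvent. It therefore has an $L^2$-orthonormal basis of eigenfunctions
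$\phi_j$ with eigenvalues $\lambda_j^2$, where $0\le\lambda_j\to\infty$. A
function $q=\sum_j\hat q_j\phi_j$ lies in $V$ exactly when both of the sums
\begin{equation}\label{eq:norms}
  \|q\|_{L^2}^2=\sum_j|\hat q_j|^2,\qquad
  \|c\nabla q\|_{L^2}^2=\sum_j\lambda_j^2|\hat q_j|^2
\end{equation}
are finite. We suppose that $\omega$ is not resonant, that is,
\[
  \delta:=\min_j|\delta_j|>0,\qquad \delta_j:=\frac{\lambda_j-\omega}{\omega}.
\]
Then \eqref{eq:helm} has a unique solution $u\in V$, given by
$\hat u_j=\hat f_j/(\omega^2-\lambda_j^2)$.

The difference $w-u\cos(\omega t)$ solves the unforced wave equation with data
$(v-u,0)$, so
\[
  w(t,\cdot)=u\cos(\omega t)+\sum_j(\hat v_j-\hat u_j)\cos(\lambda_jt)\,\phi_j.
\]
The series converges in $V$, uniformly in $t$, and may be filtered term by term.
Define the transfer function
\[
  \beta(\lambda)=\frac2T\int_0^T\Big(\cos(\omega t)-\frac14\Big)\cos(\lambda t)\,dt.
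\]
As $\beta(\omega)=1$, we find that $\Pi v\in V$ and
\begin{equation}\label{eq:error}
  \Pi v-u=\mathcal S(v-u),\qquad
  \mathcal Sq:=\sum_j\beta(\lambda_j)\hat q_j\phi_j.
\end{equation}
The analysis rests on the following estimate.

\begin{lemma}\label{lem:filter}
For all $r\ge0$,
\[
  \big(1+3(r-1)^2\big)\,\beta(r\omega)^2\le1.
\]
\end{lemma}

\begin{proof}
By continuity we may assume $r\ne0,1$. Integration gives
\begin{equation}\label{eq:three}
  \beta(r\omega)=s_1+s_{-1}-\tfrac12s_0,\qquad
  s_k=\frac{\sigma}{r-k},\qquad \sigma=\frac{\sin(\pi r)\cos(\pi r)}{\pi}.
\end{equation}
Since $2s_1s_{-1}=2\sigma^2/(r^2-1)=s_0(s_1+s_{-1})$, the square has no cross
terms:
\begin{equation}\label{eq:squares}
  \beta(r\omega)^2=s_1^2+s_{-1}^2+\tfrac14s_0^2.
\end{equation}
The $k$th Fourier coefficient of $e^{irt}$ on $[0,2\pi]$ has modulus
$|\sin(\pi r)|/(\pi|r-k|)$, so by Bessel's inequality
\begin{equation}\label{eq:bessel}
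  s_1^2+s_{-1}^2+s_0^2\le\cos^2(\pi r).
\end{equation}
Moreover, because $r\ge0$,
\begin{equation}\label{eq:weights}
  (r-1)^2s_{\pm1}^2\le\sigma^2,\qquad
  (r-1)^2s_0^2\le(r^2+1)s_0^2=\sigma^2+s_0^2.
\end{equation}
Together, \eqref{eq:squares}--\eqref{eq:weights} yield
\[
  \big(1+3(r-1)^2\big)\beta(r\omega)^2
  \le s_1^2+s_{-1}^2+s_0^2+\frac{27}{4}\sigma^2
  \le\cos^2(\pi r)+\frac{27}{4\pi^2}\sin^2(\pi r)\le1.\qedhere
\]
\end{proof}

\begin{remark}
If the constant $1/4$ in the filter is changed to $a$, the cross terms add up to
$(2-8a)s_1s_{-1}$. The value $1/4$, selected in \cite{AGR} to make
$\beta'(\omega)$ vanish, is thus also the one for which they cancel. The
constant $3$ in the lemma cannot be increased, since $\beta(0)=-1/2$.
\end{remark}

We can now read off the size of $\mathcal S$.

\begin{lemma}\label{lem:rho}
If $\delta>0$, the spectral radius $\rho=\sup_j|\beta(\lambda_j)|$ of
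$\mathcal S$ satisfies
\begin{equation}\label{eq:rho}
  \rho\le(1+3\delta^2)^{-1/2}<1.
\end{equation}
As $\delta\to0$ we have, with an absolute implied constant,
\begin{equation}\label{eq:sharp}
  \rho=1-b_1\delta^2+O(\delta^3),\qquad b_1=\frac{2\pi^2}{3}-\frac14.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:filter} with $r=1+\delta_j$ gives \eqref{eq:rho}. For small $d$,
formula \eqref{eq:three} with $r=1+d$ reads
\[
  \beta(\omega+d\omega)
  =\frac{\sin(2\pi d)}{2\pi d}\left(1+\frac{d^2}{2(1+d)(2+d)}\right)
  =1-b_1d^2+O(|d|^3).
\]
Hence the maximum of $|\beta(\lambda_j)|$ over the modes with
$|\delta_j|\le3\delta$ is $1-b_1\delta^2+O(\delta^3)$. For all other modes
Lemma~\ref{lem:filter} gives
$|\beta(\lambda_j)|\le(1+27\delta^2)^{-1/2}=1-\frac{27}2\delta^2+O(\delta^4)$,
and $b_1<27/2$.
\end{proof}

By \eqref{eq:error} we have $v^n-u=\mathcal S^n(v^0-u)$, and each application of
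$\mathcal S$ multiplies every term of the sums in \eqref{eq:norms} by at most
$\rho^2$. This proves the main theorem of \cite{AGR} in the following form.

\begin{theorem}\label{thm:main}
For the Dirichlet and the Neumann problem with $\delta>0$, and for every
$v^0\in V$, the iterates \eqref{eq:iter} converge in $H^1(\Omega)$ to the
solution $u$ of \eqref{eq:helm}, and
\[
  \|v^n-u\|_{H^1}\le\frac{c_{\max}}{c_{\min}}\,\rho^n\,\|v^0-u\|_{H^1}.
\]
The rate satisfies $\rho\le(1+3\delta^2)^{-1/2}$, and
$\rho=1-b_1\delta^2+O(\delta^3)$ as $\delta\to0$.
\end{theorem}

\begin{remark}
The explicit rate derived in \cite{AGR} is $\max(1-\delta^2/2,\,1/2)$. It
follows from \eqref{eq:rho}, because $(1+3z)^{-1/2}$ is convex and decreasing
and agrees with $1-z/2$ at $z=0$ and $z=1$. Away from the peak, for
$|r-1|\ge1/2$ and $r>0$, the pointwise bounds on $\beta$ in \cite{AGR} are
sharper than Lemma~\ref{lem:filter}, but the theorem does not need this.
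\end{remark}

\begin{remark}
The coercivity and smoothing properties found in \cite{AGR} are also recovered.
The self-adjoint operator $I-\mathcal S$ is bounded below by $1-\rho>0$. Further,
$r^2\le\frac43(1+3(r-1)^2)$ implies $\lambda|\beta(\lambda)|\le2\omega/\sqrt3$,
so $\mathcal S$ maps $L^2(\Omega)$ to $H^1(\Omega)$ with a bound independent of
$\delta$.
\end{remark}

\subsection{The Discrete Iteration}
We turn to the scheme analyzed in \cite{AGR}. The operator
$-\nabla\cdot(c^2\nabla)$ is replaced by an $N\times N$ matrix $L_h$ that has a
basis of eigenvectors, with eigenvalues $\lambda_j^2$ and
$0\le\lambda_1\le\dots\le\lambda_N$. Hats now denote coefficients in this basis.
Let $\Delta t=T/M$ with $M$ an integer, and let $t_n=n\Delta t$. For
$f,v\in\mathbb R^N$ the leap frog solution is defined by
\begin{equation}\label{eq:leap}
\begin{gathered}
  w^{n+1}-2w^n+w^{n-1}=-\Delta t^2\big(L_hw^n+f\cos(\omega t_n)\big),\\
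  w^0=v,\qquad w^{-1}=v-\tfrac12\Delta t^2(L_hv+f).
\end{gathered}
\end{equation}
It is filtered with the trapezoidal weights $\eta_0=\eta_M=\frac12$ and
$\eta_n=1$ for $0<n<M$,
\[
  \Pi_hv=\frac2M\sum_{n=0}^M\eta_n\Big(\cos(\omega t_n)-\frac14\Big)w^n.
\]

\begin{theorem}\label{thm:discrete}
Let $\delta_h=\min_j|\lambda_j-\omega|/\omega>0$, and suppose that
\begin{equation}\label{eq:cfl}
  \lambda_N\Delta t\le2,\qquad \omega\Delta t\le\min(\delta_h,1).
\end{equation}
Then, from any starting vector, the iterates $v^{(k+1)}=\Pi_hv^{(k)}$ converge
to the unique solution of
\[
  -L_hv^\infty+\tilde\omega^2v^\infty=f,\qquad
  \tilde\omega=\frac{2}{\Delta t}\sin\frac{\omega\Delta t}{2}.
\]
Each iteration multiplies every coefficient of the error by a factor of modulus
at most
\begin{equation}\label{eq:rhoh}
  \left(\frac{4+\delta_h^2}{4+11\delta_h^2}\right)^{1/2}
  \le\max(1-0.3\,\delta_h^2,\ 0.6).
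\end{equation}
\end{theorem}

\begin{proof}
Put $\theta=\omega\Delta t/2=\pi/M$ and define $\xi_j\in[0,\pi/2]$ by
$\sin\xi_j=\lambda_j\Delta t/2$. Note that $M\ge7$ by \eqref{eq:cfl}. From
$0\le\theta-\sin\theta\le\theta^3/6$ and $(\omega\Delta t)^2\le\delta_h$ we get
$0\le\omega-\tilde\omega\le\omega\delta_h/24$. Therefore
\begin{equation}\label{eq:gap}
  \left|\frac{\sin\xi_j}{\sin\theta}-1\right|
  =\frac{|\lambda_j-\tilde\omega|}{\tilde\omega}\ge\frac{23}{24}\,\delta_h,
\end{equation}
and in particular $v^\infty$ exists and is unique.

Since $2\cos(\omega\Delta t)-2=-\Delta t^2\tilde\omega^2$, the sequence
$v^\infty\cos(\omega t_n)$ satisfies the recursion in \eqref{eq:leap}. The
initial data give $w^1=w^{-1}$, so $z^n=w^n-v^\infty\cos(\omega t_n)$ obeys
\[
  \hat z_j^{n+1}+\hat z_j^{n-1}=2\cos(2\xi_j)\,\hat z_j^n,\qquad
  \hat z_j^{1}=\hat z_j^{-1}.
\]
Thus $\hat z_j^n=(\hat v_j-\hat v_j^\infty)\cos(2n\xi_j)$. Introduce
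\[
  \beta_h(\xi)=\frac2M\sum_{n=0}^M\eta_n\Big(\cos(2n\theta)-\frac14\Big)\cos(2n\xi).
\]
Discrete orthogonality gives $\beta_h(\theta)=1$, so the $j$th coefficient of
$\Pi_hv-v^\infty$ is $\beta_h(\xi_j)(\hat v_j-\hat v_j^\infty)$. The counterpart
of Lemma~\ref{lem:filter}, proved in Appendix~\ref{app:discrete}, is as follows.

\begin{lemma}\label{lem:discrete}
Let $M\ge3$, $\theta=\pi/M$, $\xi\in[0,\pi/2]$ and $r=\sin\xi/\sin\theta$. Then
\[
  \big(1+3(r-1)^2\big)\,\beta_h(\xi)^2\le1+\sin^2\theta.
\]
\end{lemma}

We have $\sin^2\theta\le\delta_h^2/4$ and $3(23/24)^2>11/4$. The lemma and
\eqref{eq:gap} therefore show that $|\beta_h(\xi_j)|\le g(\delta_h^2)<1$, where
$g(z)=\sqrt{(4+z)/(4+11z)}$. For $z\ge0$ the function $g$ is decreasing, and it
is convex because $\log g$ is. As $g(0)=1$ and $g(4/3)=\sqrt{2/7}<0.6$, it is at
most $1-0.3z$ on $[0,4/3]$ and at most $0.6$ thereafter. This is
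\eqref{eq:rhoh}.
\end{proof}

\begin{remark}
The stability condition of \cite{AGR} is $\Delta t<2/(\lambda_N+2\omega/\pi)$,
which implies the one in \eqref{eq:cfl}. The accuracy condition is the same, and
the right hand side of \eqref{eq:rhoh} is the rate stated there. Hence
Theorem~\ref{thm:discrete} contains the discrete theorem of \cite{AGR}.
\end{remark}

\section{Summary and Future Work}
For non-resonant Dirichlet and Neumann problems, the convergence of WaveHoltz
follows from the identity \eqref{eq:squares} and Bessel's inequality. Under
\eqref{eq:cfl}, their discrete versions handle the leap frog scheme with
trapezoidal filtering. The argument uses a basis of eigenfunctions with real
frequencies and does not cover impedance conditions. It would be interesting to
know whether a version of \eqref{eq:squares} for the Fourier coefficients of the
wave field itself gives rates in that case.

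\appendix
\section{Proof of Lemma \ref{lem:discrete}}\label{app:discrete}
\begin{proof}
We repeat the steps of Lemma~\ref{lem:filter}. By continuity we may assume
$\xi\ne0,\theta$. For $k=0,\pm1$ set
\[
  \tau=\frac{\sin(M\xi)\cos(M\xi)}{M},\qquad
  s_k=\frac{\tau}{\sin(\xi-k\theta)},\qquad
  \sigma=\frac{\tau}{\sin\theta},
\]
and let $B=s_1^2+s_{-1}^2+\frac14s_0^2$. The geometric sum
$\sum_{n=0}^M\eta_n\cos(2na)=\frac12\sin(2Ma)\cot a$ gives
\[
  \beta_h(\xi)=\tau\Big(\cot(\xi-\theta)+\cot(\xi+\theta)-\tfrac12\cot\xi\Big).
\]
The squares of the three terms add up to at most $B$. Since
$\tau^2(\cot(\xi-\theta)+\cot(\xi+\theta))=s_1s_{-1}\sin(2\xi)$, the cross terms
in $\beta_h(\xi)^2$ add up to
\[
  2s_1s_{-1}\big(\cos(\xi-\theta)\cos(\xi+\theta)-\cos^2\xi\big)
  =-2s_1s_{-1}\sin^2\theta\le B\sin^2\theta.
\]
Thus $\beta_h(\xi)^2\le(1+\sin^2\theta)B$, and it remains to show that
$(1+3(r-1)^2)B\le1$.

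Give $\mathbb C^M$ the inner product $\frac1M\sum_{n=0}^{M-1}a_n\bar b_n$. For
$M\ge3$ the vectors $(e^{2ink\theta})_n$, $k=0,\pm1$, are orthonormal. The
coefficients of the unit vector $(e^{2in\xi})_n$ along them have moduli
$|\sin(M\xi)|/(M|\sin(\xi-k\theta)|)$, so Bessel's inequality gives
\[
  s_1^2+s_{-1}^2+s_0^2\le\cos^2(M\xi).
\]
Next, in the identity
\[
  |\sin\xi-\sin\theta|\,(\sin\xi+\sin\theta)
  =|\sin(\xi-\theta)|\,|\sin(\xi+\theta)|
\]
each factor on the right is at most $\sin\xi+\sin\theta$, and so each is at
least $|\sin\xi-\sin\theta|$. Hence $(r-1)^2s_{\pm1}^2\le\sigma^2$. As also
$rs_0=\sigma$, both inequalities in \eqref{eq:weights} hold here. Finally,
$M\sin(\pi/M)$ increases with $M$, so $(M\sin\theta)^2\ge(3\sin(\pi/3))^2=27/4$.
We conclude that
\[
  \big(1+3(r-1)^2\big)B\le s_1^2+s_{-1}^2+s_0^2+\frac{27}{4}\sigma^2
  \le\cos^2(M\xi)+\sin^2(M\xi)=1.\qedhere
\]
\end{proof}

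\end{document}
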